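# THE TRIMMED-VARIANCE LAW OF MUON: OPTIMAL HEAVY-TAILED COMPLEXITY AT EVERY BLOCK SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Muon's robustness to heavy-tailed noise has been attributed to its compression of singular values. We determine how much this compression gains, and show that normalizing fewer rows at a time cannot gain as much. We consider smooth nonconvex optimization in the Frobenius norm. The batch noise is an average of $B$ rank-one terms with Gaussian directions and magnitudes of arbitrary law. We prove that orthogonalizing blocks of $k$ rows has the effect of deleting the $\Theta(k)$ largest samples from every batch. Muon achieves this with high probability, and without momentum it needs no moment assumption. No method that processes $k$ rows at a time does better, whatever its memory or tuning. For Pareto magnitudes with tail index $\alpha<2$, batch size $B\ge6k$, small $\varepsilon$ and sufficiently many columns, the optimal number of iterations is
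$$\Theta\!\left(\frac{L\Delta}{B\varepsilon^4}\Big(\frac Bk\Big)^{2/\alpha-1}\right).$$
Thus Muon on a matrix with $r$ rows is optimal among all methods that observe batch gradients. Every version of Adam is slower by a factor of order at least $r^{2/\alpha-1}$. For $\alpha>2$, the optimal order does not depend on the block size.

## 1 INTRODUCTION

Muon replaces a momentum matrix by its polar factor (Jordan et al., 2024). Anonymous (2026) proves that it reaches stationarity with logarithmic confidence dependence under heavy-tailed noise, while Adam with a fixed second-moment parameter has polynomial dependence. That work proposes instantaneous singular-value compression as the mechanism.

Its hard instances, however, are $1\times2$ matrices. These have one singular value, so Muon acts on them as normalized SGD with momentum. The proposed mechanism therefore raises a further question. Does compressing many singular values separately give protection against heavy tails that clipping, normalization and a fully tuned Adam cannot give?

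We answer this question for noise with the structure of a linear layer, where each sample contributes an outer product:
$$E=\frac1{B\sqrt{rn}}\sum_{b=1}^B\xi_b\,u_bv_b^\top\in\mathbb R^{r\times n}.$$
Order the magnitudes as $\xi_{(1)}\ge\dots\ge\xi_{(B)}$ and define the *trimmed variances*
$$V_j=\frac1{B^2}\sum_{i\ge j}\xi_{(i)}^2 .$$
The usual SGD guarantee depends on $\mathbb EV_1$, which may be infinite. We show that Muon on blocks of $k$ rows depends only on the median of $V_{\lceil k/4\rceil}$, although it never sees an individual sample. Conversely, every method that works on such blocks pays for the harmonic mean of $V_{3k}$.

For independent magnitudes with $\mathbb P(\xi_b>x)=x^{-\alpha}$, $x\ge1$, the two bounds match. The iteration complexity is $\Theta_\alpha(L\Delta\sigma_k^2/\varepsilon^4)$, where
$$\sigma_k^2:=\frac1B\times\begin{cases}(B/k)^{2/\alpha-1},&0<\alpha<2,\\ \log(B/k),&\alpha=2,\\ 1,&\alpha>2.\end{cases}\tag{1}$$

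Both smoothness and stationarity are measured in the Frobenius norm, and the noise law is isotropic. The geometry therefore does not favor Muon, and (1) shows that the advantage comes entirely from the tails.

**Contributions.**

1. We prove a high-probability bound for Muon in terms of a trimmed variance. The batch size and momentum are fixed, and the noise may have infinite mean.
2. We prove a converse for all randomized methods that process blocks of $k$ rows, even when the blocks share a limited number of bits. The case $k=1$ contains Adam with arbitrary hyperparameter schedules. The case $k=r$ contains every method that observes batch gradients.
3. For Pareto magnitudes we obtain the optimal complexity at every block size and tail index. Below $\alpha=2$, it decreases polynomially in the block size.

## 2 PROBLEM SETUP

Let $1\le r\le n$ and $n\ge2$, and let $f:\mathbb R^{r\times n}\to\mathbb R$ be differentiable. A method starts at $X_1=0$. At step $t$ it observes only the batch gradient
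$$M_t=g_t+E_t,\qquad g_t:=\nabla f(X_t).$$

Fix a divisor $k$ of $r$, and partition the rows into blocks $I$ of size $k$. Write $A_I$ for the corresponding $k\times n$ submatrix of $A$, and put
$$\|A\|_{*,k}:=\sum_I\|A_I\|_*\le\sqrt r\,\|A\|_{\mathrm F}.$$
Constants $c,C$ are universal. A subscript $\alpha$ or $\beta$ indicates dependence on that parameter.

### 2.1 Muon

For a compact SVD $A=Q_1DQ_2^\top$, let $\mathrm{polar}(A)=Q_1Q_2^\top$, with $\mathrm{polar}(0)=0$.

> **Algorithm 1: Muon with block size $k$.**
> Input: step $\eta>0$ and momentum $\beta\in[0,1)$. Set $U_0=0$. For $t=1,2,\dots$:
> 1. $U_t=\beta U_{t-1}+(1-\beta)M_t$ and $N_t=(1-\beta)M_t+\beta U_t$.
> 2. $(P_t)_I=\mathrm{polar}((N_t)_I)$ for every block $I$.
> 3. $X_{t+1}=X_t-\eta P_t$.

For $k=r$, this is the exact Nesterov recursion studied by Anonymous (2026). For $k=1$, it is row normalization. Unrolling the recursion gives
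$$N_t=\sum_{i=0}^{t-1}w_iM_{t-i},\qquad w_0=1-\beta^2,\qquad w_i=(1-\beta)\beta^{i+1}\quad(i\ge1).\tag{2}$$

### 2.2 Technical Assumptions

**Assumption 1 (Initial gap).** With $f_\star=\inf f$, one has $f(0)-f_\star\le\Delta$.

**Assumption 2 (Frobenius smoothness).** The gradient of $f$ is $L$-Lipschitz in the Frobenius norm.

**Assumption 3 (Outer-product noise).** For every $t$,
$$E_t=\frac1{B\sqrt{rn}}\sum_{b=1}^B\xi_{t,b}\,u_{t,b}v_{t,b}^\top .$$
The three families $\xi_t\in[0,\infty)^B$, $u_{t,b}\in\mathbb R^r$ and $v_{t,b}\in\mathbb R^n$ are mutually independent, and each is i.i.d. The laws of $u_{t,b}$ and $v_{t,b}$ are invariant under permutations and sign changes of coordinates, and their coordinates have variance one.

The *Gaussian case* is the case in which $u_{t,b}$ and $v_{t,b}$ are standard normal. Only the lower bound requires it.

The law of $\xi_t$ is unrestricted, and its entries may be dependent. For example, the label-noise term in the gradient of multi-output least squares has this form when the inputs are Gaussian and the label errors are multivariate Student.

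For any finite or countable array $z$, define
$$V_j(z):=B^{-2}\inf_{|S|<j}\ \sum_{i\notin S}z_i^2 .$$
Let $\overline\sigma_{k,\beta}>0$ be any number satisfying the first relation below, and define $\underline\sigma_k$ by the second:
$$\mathbb P\Big\{V_{\lceil k/4\rceil}\big((w_i\xi_{i+1,b})_{i\ge0,\,b\le B}\big)\le\overline\sigma_{k,\beta}^2\Big\}\ge\frac12,
\qquad
\underline\sigma_k^{2}:=\frac1{\mathbb E[1/V_{3k}(\xi_1)]}.\tag{3}$$
When $\beta=0$, the first array is just $\xi_1$ padded with zeros.

### 2.3 Stationarity and comparison protocol

The goal is $T^{-1}\sum_{t\le T}\|g_t\|_{\mathrm F}\le\varepsilon$. Write $\kappa:=L\Delta/\varepsilon^2$.

**Definition 1 (Local methods).** A method is *$k$-local with $\mathsf b$ shared bits* if
$$(X_t)_I=\Phi_{t,I}\big(\omega,\pi,(M_1)_I,\dots,(M_{t-1})_I\big)$$
for all $t\le T$ and all blocks $I$. Here the $\Phi_{t,I}$ are measurable maps and $\omega$ is an independent random seed. The string $\pi\in\{0,1\}^{\mathsf b}$ may depend arbitrarily on the objective and on the whole run.

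The definition does not limit memory or computation within a block.

- SGD, Adam, AdamW, Lion and Signum are $1$-local with $\mathsf b=0$. This includes arbitrary schedules, bias correction, and entrywise or rowwise clipping.
- Adding global clipping or normalization costs $\mathsf b=64T$ when the shared norm is a double-precision number. Selecting the best of $J$ hyperparameter settings after the run costs $\lceil\log_2J\rceil$ bits.
- Algorithm 1 is $k$-local with $\mathsf b=0$. So is any preconditioned method that treats the blocks separately.
- Every method that observes only the $M_t$ is $r$-local with $\mathsf b=0$.

## 3 MAIN RESULTS

### 3.1 Differences between row and spectral normalization

A large sample with dense directions enters every row of $M_t$. Within one row it looks like isotropic noise, so a rowwise method cannot separate it from the signal. Across $k$ rows it has rank one. The polar map can suppress that one singular direction and retain the others.

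A block of $k$ rows has room to isolate about $k$ samples in this way. The next two theorems make this count precise.

### 3.2 High-probability guarantees for Muon

**Theorem 1 (Trimmed-variance upper bound).** *Suppose Assumptions 1–3 hold. Let $0<\varepsilon\le\sqrt{L\Delta}$, $\delta\in(0,1)$ and $\beta\in[0,1)$. For an integer $\ell\ge1/(1-\beta)$, set*
$$\rho=\frac{\varepsilon^2}{192\,(3\overline\sigma_{k,\beta}/\sqrt r+\varepsilon)},\qquad
\eta=\frac{\rho}{100\,\ell Lr},\qquad
T=\left\lceil\frac{100\,\ell r}{\rho^2}\Big(3\sqrt{L\Delta}+\varepsilon\log\frac{2\ell}\delta\Big)^2\right\rceil .$$
*Suppose that $\ell$ satisfies*
$$\mathbb P\Big\{\beta^\ell\big(\sqrt{2L\Delta}+\|E_1\|_{\mathrm F}\big)>\frac{\rho}{50\sqrt r}\Big\}\le\frac\delta{4T}.\tag{4}$$
*Then Algorithm 1 has $T^{-1}\sum_{t\le T}\|g_t\|_{\mathrm F}\le\varepsilon$ with probability at least $1-\delta$, and*
$$T\le C\ell\left(\frac{\overline\sigma_{k,\beta}^2}{\varepsilon^2}+r\right)\left(\frac{L\Delta}{\varepsilon^2}+\log^2\frac{2\ell}{\delta}\right).\tag{5}$$

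For $\beta=0$, condition (4) holds with $\ell=1$ for every magnitude law. For fixed $\beta>0$, any finite positive moment of $\|E_1\|_{\mathrm F}$ permits a logarithmic $\ell$. The bound does not involve $n$.

**Newton–Schulz directions.** The proof applies to all adapted directions satisfying
$$\max_I\|(P_t)_I\|_{\mathrm{op}}\le1,\qquad\langle N_t,P_t\rangle\ge\|N_t\|_{*,k}-\rho/50.\tag{6}$$
Section A.3 shows that a logarithmic number of cubic Newton–Schulz steps achieves (6).

### 3.3 A lower bound under arbitrary tuning

**Theorem 2 (Trimmed-variance lower bound).** *Consider the Gaussian case of Assumption 3, with any magnitude law. Suppose*
$$\kappa\ge C,\qquad 1\le T\le c\,\frac{L\Delta\,\underline\sigma_k^2}{\varepsilon^4},\qquad n\ge C\kappa\big(\mathsf b+\log(r\kappa T)\big).$$
*There is a distribution on objectives satisfying Assumptions 1 and 2 under which every $k$-local method with $\mathsf b$ shared bits has*
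$$\mathbb P\Big\{\min_{t\le T}\|\nabla f(X_t)\|_{\mathrm F}>\varepsilon\Big\}\ge\frac9{10}.$$
*In particular, each such method fails with this probability on some fixed objective.*

The noise law is given in advance. It is not adapted to the objective, the method or the accuracy.

**Corollary 1 (Optimal complexity for Pareto magnitudes).** *Consider the Gaussian case with i.i.d. magnitudes satisfying $\mathbb P(\xi_{t,b}>x)=x^{-\alpha}$ for $x\ge1$, where $\alpha>0$. Let $B\ge6k$, $\kappa\ge C$ and $\varepsilon\le\sigma_k/\sqrt r$, with $\sigma_k$ as in (1). Put $T_k=L\Delta\sigma_k^2/\varepsilon^4$.*

1. *For every $\delta\in[e^{-\sqrt\kappa},1)$, Algorithm 1 with $\beta=0$ reaches the goal with probability at least $1-\delta$ at a horizon $T\le C_\alpha T_k$. For fixed $\beta\in(0,1)$, Theorem 1 applies with*
$$\overline\sigma_{k,\beta}^2\le C_{\alpha,\beta}\,\sigma_k^2,\qquad \ell\le C_{\alpha,\beta}\log\frac{rB(2+L\Delta+1/\varepsilon)}\delta .$$
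2. *If $n\ge C\kappa(\mathsf b+\log(r\kappa T_k))$ and $T\le c_\alpha T_k$, then every $k$-local method with $\mathsf b$ shared bits fails on some admissible objective with probability at least $9/10$.*

**Comparison with Adam.** Let $B\ge6r$, and apply the corollary with $k=r$ and $k=1$. Full Muon is optimal among all methods, up to logarithmic factors when $\beta>0$. For $\alpha<2$,
$$T_1/T_r=r^{2/\alpha-1}.$$
Every tuning of Adam loses at least this factor, up to a constant. When $B\asymp r$, Muon needs $\Theta_\alpha(L\Delta/(B\varepsilon^4))$ iterations for every $\alpha>0$. This is the same order as with all magnitudes equal to one.

The separation occurs on square matrices. Take $n=r$ large, $\mathsf b=0$, $\varepsilon=\sigma_r/\sqrt r$ and $\kappa$ fixed. Then Muon needs $\mathcal O(r)$ iterations, while Adam needs $\Omega(r^{2/\alpha})$. On sufficiently wide matrices, the same separation holds against globally clipped or normalized methods.

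**An unbounded gap.** Suppose each batch has $s\ge 3$ magnitudes equal to $A\ge1$, and the others equal to one. If $k>4s$, one may take $\overline\sigma_{k,0}^2=1/B$, whatever the value of $A$. If $k\le s/3$, then $\underline\sigma_k^2\ge A^2/B^2$. Thus, for large enough $n$, three outliers per batch can slow every rowwise method by an arbitrary factor. Muon's guarantee is unaffected by any number of outliers below $r/4$.

## 4 PROOF SKETCH

### 4.1 Muon upper bound

**Step 1 (A bounded descent statistic).** Nuclear–operator duality gives
$$\langle G,\mathrm{polar}(G+E)\rangle\ge\|G+E\|_*-\|E\|_*.$$
The right side is bounded by $\|G\|_*$ in absolute value, however large $E$ is.

**Step 2 (Rotating the small singular directions).** We test $E+G$ and $E-G$ against opposite small rotations of the polar factor of $E$. These rotations act only on singular values below the median, so the large singular values cancel exactly. Averaging gives a drift of order
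$$\frac{\|G\|_{\mathrm F}^2}{s_{\mathrm{med}}(E)+\|G\|_{\mathrm F}}.$$

**Step 3 (Trimming).** Removing the largest $k/4$ samples changes the rank by at most $k/4$. The remaining samples therefore control the median singular value.

**Step 4 (Confidence).** We compare the momentum numerator with a gradient from $\ell$ steps earlier. Hoeffding's lemma and a maximal inequality then control both the descent and the size of the gradients.

### 4.2 Local lower bound

Condition on the magnitudes and the left vectors. The noise in a block is then Gaussian, with row covariance $\Sigma$. Even if the noise in all other rows of the block is revealed, row $i$ retains variance $1/(\Sigma^{-1})_{ii}$. An inverse-Wishart estimate relates this variance to $V_{3k}$.

Each row receives an independent chain of hidden directions. Crossing one link requires a constant amount of accumulated inverse variance, except with probability exponentially small in $n/\kappa$. This allows a union bound over all shared strings.

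## 5 RELATED WORK

**Muon under heavy tails.** Anonymous (2026) supplies the question and the stationarity criterion used here. Hübler et al. (2026) and Zhang and Lin (2026) prove optimal rates over $p$-moment classes, with operator-norm smoothness and nuclear-norm stationarity. The Schatten-$p$ noise estimate of Hübler et al. gains $r^{1/p-1/2}$ over the Euclidean estimate. The square of the corresponding power appears in $T_1/T_r$. Our results concern individual noise laws in the Frobenius geometry, and they determine which classes of methods can attain the gain.

**Separations and spectral spikes.** Tao et al. (2026) separate Muon from SGD and momentum SGD under finite variance in the operator-norm geometry. Jiang et al. (2026) is the closest work in mechanism. They show that spectral clipping suppresses random spikes of rank $\mathcal O(\sqrt r)$ when gradients are bounded, and they compare it with global clipping. The idea that a spectral map can isolate low-rank spikes is present there. We treat full-rank noise with arbitrary magnitudes and prove a converse for all local methods. Blockwise orthogonalization is used in distributed training (Khaled et al., 2025); Corollary 1 quantifies its statistical cost in our model.

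**Symmetric noise.** Nonlinear stochastic methods can have tail-independent convergence exponents under symmetric noise (Jakovetić et al., 2023; Armacki et al., 2025). Xie (2026) analyzes the linear mean response of the polar map under isotropic Gaussian noise. The contribution of Theorem 1 is its noise coefficient, which Theorem 2 shows to be optimal up to a constant factor in the trimming index.

**Oracle lower bounds.** Our construction uses randomly rotated chains, following Carmon et al. (2020) and Arjevani et al. (2023). It also uses the standard coupling to an oracle that reveals directions one at a time. The noise of Arjevani et al. depends on the query. We need prescribed additive noise and an exponentially small success probability, so Appendix B gives a separate construction.

## 6 CONCLUSION

For outer-product noise, orthogonalizing $k$ rows removes the effect of the $\Theta(k)$ largest samples, and no $k$-local method removes more. Under infinite-variance Pareto noise, this gives Muon a polynomial advantage over every tuning of Adam.

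The results assume additive symmetric noise and access only to batch averages. The Pareto bounds match for $\varepsilon\le\sigma_k/\sqrt r$ and sufficiently large $n$, with a logarithmic loss for positive momentum. For irregular magnitude laws, the trimmed variances at $k/4$ and $3k$ can differ substantially. The fixed five-step Newton–Schulz map is not covered.

## REFERENCES

Anonymous. High-confidence stationarity of momentum Muon: A heavy-tailed separation from Adam. Submission to ICLR 2027, 2026.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

A. Armacki, S. Yu, P. Sharma, G. Joshi, D. Bajović, D. Jakovetić, and S. Kar. High-probability convergence bounds for online nonlinear stochastic gradient descent under heavy-tailed noise. *AISTATS*, 2025.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

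Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

H. E. Daniels. The statistical theory of the strength of bundles of threads. I. *Proceedings of the Royal Society A*, 183, 1945.

F. Hübler, T. Pethick, and S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.

D. Jakovetić, D. Bajović, A. K. Sahu, S. Kar, N. Milošević, and D. Stamenković. Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise. *SIAM Journal on Optimization*, 33(2), 2023.

X. Jiang, A. Semenov, and S. U. Stich. Enhancing LLM training via spectral clipping. arXiv:2603.14315, 2026.

K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse, and J. Bernstein. Muon: An optimizer for hidden layers in neural networks, 2024.

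A. Khaled, K. Ozkara, T. Yu, M. Hong, and Y. Park. MuonBP: Faster Muon via block-periodic orthogonalization. Preprint, 2025.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

H. Tao, D. Yu, D. Zou, and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.

X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.

J. Zhang and T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

## A PROOF OF THE MUON UPPER BOUND

### A.1 Polar geometry

**Lemma A.1 (Rotation inequality).** *Let $S=\mathrm{diag}(s_1,\dots,s_n)\succeq0$ and $\tau>0$. Let $\Pi$ project onto a set of coordinates on which $s_j\le\tau$. For $Y\in\mathbb R^{n\times n}$, put $A=\frac12\Pi(Y-Y^\top)\Pi$. Then*
$$\frac{\|S+Y\|_*+\|S-Y\|_*}2-\|S\|_*\ge\frac{\|A\|_{\mathrm F}^2}{4(\tau+\|Y\|_{\mathrm{op}})}.$$

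*Proof.* Set $\lambda=1/(2\tau+\|Y\|_{\mathrm{op}})$ and $Z=\lambda A$. The matrix $Z$ is an antisymmetric contraction. Hence $R=(\mathrm{Id}-Z^\top Z)^{1/2}$ commutes with $Z$, and both $R+Z$ and $R-Z$ are orthogonal.

Test $S\pm Y$ against $R\pm Z$. This bounds the left side below by
$$\langle S,R-\mathrm{Id}\rangle+\langle Y,Z\rangle.$$
We have $R\succeq\mathrm{Id}-Z^\top Z$, $Z=Z\Pi$ and $\langle Y,A\rangle=\|A\|_{\mathrm F}^2$. The last display is therefore at least
$$(\lambda-\tau\lambda^2)\|A\|_{\mathrm F}^2\ge\tfrac12\lambda\|A\|_{\mathrm F}^2.\qquad\square$$

**Lemma A.2 (Drift from a trimmed variance).** *Let $W=(B\sqrt{rn})^{-1}\sum_jz_ju_jv_j^\top$ be a finite sum, with vectors as in Assumption 3 and $z$ independent of them. Suppose $\mathbb P\{V_{\lceil k/4\rceil}(z)\le\sigma^2\}\ge1/2$ for some $\sigma>0$. Put*
$$\tau=\frac{3\sigma}{\sqrt r},\qquad h(x)=\frac{x^2}{192(\tau+x)}.$$
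*Then every fixed $G$ satisfies*
$$\mathbb E\big[\|G+W\|_{*,k}-\|W\|_{*,k}\big]\ge h(\|G\|_{\mathrm F}).$$

*Proof.* The integrand is bounded by $\sqrt r\|G\|_{\mathrm F}$ in absolute value, so the expectation exists. Fix a block $I$, and put $j=\lceil k/4\rceil$ and $m=\lceil k/2\rceil$.

Let $W'$ be $W_I$ with the $j-1$ terms of largest magnitude removed. Then
$$\mathbb E[\|W'\|_{\mathrm F}^2\mid z]=(k/r)V_j(z).$$
The removed part has rank less than $j$, and $m-j+1>k/4$. Weyl's inequality for singular values gives
$$s_m(W_I)^2\le s_{m-j+1}(W')^2\le4\|W'\|_{\mathrm F}^2/k.$$
By the conditional Markov inequality,
$$\mathbb P\{s_m(W_I)\le\tau\}\ge\tfrac12\big(1-\tfrac49\big)\ge\tfrac14.\tag{7}$$

Let $O_1,O_2$ be independent uniform signed permutation matrices, independent of $W$. Then $O_1W_IO_2$ has the same law as $W_I$. Condition on $W_I$, and take a full SVD $W_I=Q_1[D\ \ 0]Q_2^\top$. Pad $[D\ \ 0]$ and $Q_1^\top O_1^\top G_IO_2^\top Q_2$ with zero rows, obtaining $n\times n$ matrices $S$ and $Y$. Then
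$$\|G_I+O_1W_IO_2\|_*-\|W_I\|_*=\|S+Y\|_*-\|S\|_*.$$
The conditional law of $Y$ is symmetric. By the triangle inequality, the conditional mean of this expression is always nonnegative.

The entries of $O_1^\top G_IO_2^\top$ are centered and uncorrelated, with variance $\|G_I\|_{\mathrm F}^2/(kn)$. Orthogonal transformations preserve this covariance, so the same holds for the first $k$ rows of $Y$.

Let $\Pi$ project onto coordinates $m,\dots,n$, and define $A$ as in Lemma A.1. Counting off-diagonal entries gives
$$\mathbb E[\|A\|_{\mathrm F}^2\mid W_I]=\frac{(k-m+1)(n-m)}{2kn}\|G_I\|_{\mathrm F}^2\ge\frac{\|G_I\|_{\mathrm F}^2}{12}.$$
Here $k-m+1\ge k/2$ and $n-m\ge\lfloor n/2\rfloor\ge n/3$.

Apply Lemma A.1 on the event in (7), using $\|Y\|_{\mathrm{op}}\le\|G\|_{\mathrm F}$. The expected contribution of block $I$ is at least $\|G_I\|_{\mathrm F}^2/[192(\tau+\|G\|_{\mathrm F})]$. Summing over blocks proves the lemma. $\square$

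### A.2 Proof of Theorem 1

Use $\tau$ and $h$ from Lemma A.2 with $\sigma=\overline\sigma_{k,\beta}$, so that $\rho=h(\varepsilon)$. Put
$$\Lambda=\log(2\ell/\delta),\qquad H=3\sqrt{L\Delta}+\varepsilon\Lambda.$$
Then $T=\lceil H^2/(L\eta\rho)\rceil\ge\ell$, and $H^2/L\le\eta\rho T\le2H^2/L$.

For the analysis, continue the algorithm through step $T+\ell-1$. Let $\mathscr F_t$ be the history through step $t$. We use (6) and the standard consequences of smoothness
$$\|g_t\|_{\mathrm F}^2\le2L(f(X_t)-f_\star),\qquad\|g_{t+1}-g_t\|_{\mathrm F}\le L\eta\sqrt r.\tag{8}$$

**Separating the recent noise.** For $t\ge\ell$, define
$$\bar g_t=g_{t-\ell+1},\qquad W_t=\sum_{i<\ell}w_iE_{t-i},\qquad D_t=N_t-\bar g_t-W_t.$$
The weights in (2) satisfy
$$\sum_{i\ge0}w_i=1,\qquad \sum_{i\ge j}w_i=\beta^{j+1}\ \ (j\ge1),\qquad\sum_{i\ge0}iw_i=\frac{\beta^2}{1-\beta}\le\ell.$$
Consequently,
$$D_t=\sum_{i\ge0}w_i\big(g_{\max\{1,t-i\}}-\bar g_t\big)-\beta^{t+1}g_1+\sum_{i=\ell}^{t-1}w_iE_{t-i}.$$
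The first sum has norm at most $2\ell L\eta\sqrt r=\rho/(50\sqrt r)$.

By (4) and a union bound over at most $2T$ steps, with probability at least $1-\delta/2$ the other two terms have total norm at most $\rho/(50\sqrt r)$ for every $t\le T+\ell-1$. On this event, $\|D_t\|_{*,k}\le\rho/25$.

Set $\phi_t=\|\bar g_t+W_t\|_{*,k}-\|W_t\|_{*,k}$. Duality and (6) give
$$\langle\bar g_t,P_t\rangle\ge\|N_t\|_{*,k}-\frac\rho{50}-\|W_t\|_{*,k}-\|D_t\|_{*,k}\ge\phi_t-\frac\rho{10}.$$
Also $|\langle g_t-\bar g_t,P_t\rangle|\le\ell L\eta r=\rho/100$ and $L\eta r/2\le\rho/200$. The descent inequality therefore yields
$$f(X_{t+1})\le f(X_t)-\eta\phi_t+\eta\rho/8,\qquad \ell\le t\le T+\ell-1.\tag{9}$$

**Concentration.** The matrix $\bar g_t$ is $\mathscr F_{t-\ell}$-measurable, and $W_t$ is independent of $\mathscr F_{t-\ell}$. Deleting entries of an array cannot increase its trimmed variance. Hence Lemma A.2 applies to $W_t$ and gives
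$$\mathbb E[\phi_t\mid\mathscr F_{t-\ell}]\ge h(\|\bar g_t\|_{\mathrm F}),\qquad|\phi_t|\le\sqrt r\|\bar g_t\|_{\mathrm F}.$$
Define
$$Z_t=\big(\tfrac12h(\|\bar g_t\|_{\mathrm F})-\phi_t\big)\mathbf 1\{\|\bar g_t\|_{\mathrm F}\le H\},\qquad\lambda=\frac1{192\,r(\tau+H)}.$$
On the event in the indicator, $\lambda r\|\bar g_t\|_{\mathrm F}^2\le h(\|\bar g_t\|_{\mathrm F})$. Hoeffding's lemma thus gives $\mathbb E[e^{\lambda Z_t}\mid\mathscr F_{t-\ell}]\le1$.

Along each residue class modulo $\ell$, the products of $e^{\lambda Z_t}$ form a nonnegative supermartingale. Apply Ville's maximal inequality to each class. With probability at least $1-\delta/2$, simultaneously for all $s$,
$$\eta\sum_{t=\ell}^sZ_t\le\frac{\eta\ell\Lambda}{\lambda}=\frac{\varepsilon^2(\tau+H)\Lambda}{100L(\tau+\varepsilon)}\le\frac{\varepsilon H\Lambda}{100L}.\tag{10}$$
The last inequality uses $H\ge\varepsilon$.

**Removing the indicator.** Work on the event where (9) and (10) both hold. For $t\le\ell$, we have $\|X_t\|_{\mathrm F}\le\varepsilon/(100L)$. Smoothness then gives $f(X_t)-f_\star\le2\Delta$, so $\|g_t\|_{\mathrm F}\le H$.

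Suppose that $\|g_t\|_{\mathrm F}\le H$ for all $t\le s$, where $\ell\le s\le T+\ell-1$. Sum (9) and apply (10). Since $H^2\ge9L\Delta+\varepsilon H\Lambda$,
$$\begin{aligned}
f(X_{s+1})-f_\star+\frac\eta2\sum_{t=\ell}^sh(\|\bar g_t\|_{\mathrm F})
&\le2\Delta+\frac{\varepsilon H\Lambda}{100L}+\frac{\eta\rho T}8\\
&\le\frac{H^2}{4L}+\frac{\eta\rho T}8\le\frac{H^2}{2L}.
\end{aligned}\tag{11}$$
By (8), $\|g_{s+1}\|_{\mathrm F}\le H$. Induction proves (11) up to $s=T+\ell-1$.

For this value of $s$, the middle bound in (11) is at most $3\eta\rho T/8$. Therefore
$$\frac1T\sum_{t=1}^Th(\|g_t\|_{\mathrm F})\le\frac34\rho<h(\varepsilon).$$
The function $h$ is increasing and convex, so Jensen's inequality gives the stationarity bound. Substituting the value of $\rho$ into $T$ gives (5). $\square$

### A.3 Newton–Schulz directions

Divide each nonzero block of $N_t$ by its Frobenius norm, and iterate $A\mapsto(3A-AA^\top A)/2$. The singular values stay in $[0,1]$ and evolve by $p(x)=(3x-x^3)/2$. On this interval,
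$$1-p(x)=(1-x)^2(1+x/2)\le(1-x)^{3/2}.$$
After $q$ steps,
$$x\big(1-p^{\circ q}(x)\big)\le xe^{-(3/2)^qx}\le(2/3)^q.$$
Summing over singular values gives
$$\|N_t\|_{*,k}-\langle N_t,P_t\rangle\le r\|N_t\|_{\mathrm F}(2/3)^q.$$
Thus (6) holds once $(3/2)^q\ge50r\|N_t\|_{\mathrm F}/\rho$.

## B PROOF OF THE LOCAL LOWER BOUND

### B.1 A chain with bounded increments

Let $\Gamma'$ be the convolution of $y\mapsto\min\{200,2(y-2)_+\}$ with a fixed smooth even probability density supported in $[-1,1]$. Set $\Gamma(0)=0$. Then:

- $\Gamma=0$ on $(-\infty,1]$ and $\Gamma'=200$ on $[103,\infty)$;
- $0\le\Gamma'\le200$, $0\le\Gamma''\le2$, and $\Gamma'''$ is bounded;
- $\Gamma'(y)\ge2y-4$ for $y\le100$.

These properties imply
$$y-\Gamma'(y)\le2,\qquad|y|\le|y-\Gamma'(y)|+4\qquad(y\le100).\tag{12}$$
Fix also a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta=1$ on $(-\infty,1]$, $\zeta=0$ on $[2,\infty)$, and $|\zeta'|\le2$.

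Let $a_1,\dots,a_K\in\mathbb R^n$ be orthonormal. Write $y_j=\langle a_j,x\rangle$ and $R=1001\sqrt K$. For $0\le m\le K$, define
$$\Psi_m(x)=\sum_{j\le m}\Gamma(y_j),\qquad q_m(x)=x-\nabla\Psi_m(x),\qquad J_m(x)=\min\{j\le m:y_j\le100\},$$
with $\min\emptyset=\infty$ and $y_\infty=0$. Finally, set
$$e_m(x)=3\,\zeta\big(\|q_m(x)\|/20\big)\,y_{J_m(x)},\qquad F_m(x)=\tfrac12\|x\|^2-\zeta(\|x\|/R)\,\Psi_m(x)-e_m(x).$$
The term $e_m$ tilts the first unfinished coordinate wherever the rest of the gradient is small.

Put $x_m^\star=200\sum_{j\le m}a_j$ and $\mathcal B_m=\{x:\|x-x_m^\star\|<50\}$. These balls are pairwise disjoint.

**Lemma B.1 (Chain properties).** *There is a universal $C_0\ge1034$ such that, for $1\le m\le K$:*

1. *$\nabla F_m$ is $C_0$-Lipschitz, and $F_m(0)-\inf F_m\le C_0K$.*
2. *$\|\nabla F_m-\nabla F_{m-1}\|\le C_0$ everywhere.*
3. *$\|\nabla F_m(x)\|\ge1$ for $x\notin\mathcal B_m$.*
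4. *Suppose $x\notin\mathcal B_m$, and either $\|x\|>2R$ or $y_j<1$ for all $j>m$. Then $\nabla F_K(x)=\nabla F_m(x)$.*

*Proof.* Let $\Omega_m=\{\|q_m\|<50\}$. For $j\le m$, we have $\langle q_m,a_j\rangle=y_j-\Gamma'(y_j)$.

Consider a point of $\Omega_m$. If $y_j\le100$, then (12) gives $|y_j|<54$. If $y_j>100$, then $\Gamma'(y_j)\ge196$, so $y_j>146$ and hence $\Gamma'(y_j)=200$. Thus $J_m$ is locally constant on $\Omega_m$, and
$$x\in\Omega_m\ \text{ and }\ J_m(x)=\infty\quad\Longrightarrow\quad q_m(x)=x-x_m^\star\ \text{ and }\ x\in\mathcal B_m.\tag{13}$$

The function $e_m$ is smooth on $\Omega_m$ and vanishes where $\|q_m\|\ge40$. It is therefore smooth everywhere. We have $\|Dq_m\|_{\mathrm{op}}\le1$, and $|y_{J_m}|\le44$ wherever $\|q_m\|\le40$. Hence
$$|e_m|\le132,\qquad\|\nabla e_m\|\le3+3\cdot44\cdot\tfrac2{20}<17.\tag{14}$$
Moreover, $\|D^2q_m[v,v]\|\le\|\Gamma'''\|_\infty\|v\|^2$. The Hessian of $e_m$ is thus bounded by a universal constant.

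Next, $\|\nabla\Psi_m\|\le200\sqrt K$, $0\le\Psi_m\le200\sqrt K\|x\|$ and $\|\nabla^2\Psi_m\|_{\mathrm{op}}\le2$. It follows that
$$\big\|\nabla[\zeta(\|x\|/R)\Psi_m]\big\|\le1000\sqrt K.\tag{15}$$
The Hessian of the same product is $\mathcal O(1+\sqrt K/R)=\mathcal O(1)$.

*Part 1.* The Hessian bounds give smoothness. Also $F_m(0)=0$ and
$$F_m(x)\ge\tfrac12\|x\|^2-200\sqrt K\|x\|-132\ge-20000K-132.$$

*Part 2.* The gradient of $\zeta(\|x\|/R)\Gamma(y_m)$ has norm at most $1000$. Add (14) for $e_m$ and $e_{m-1}$.

*Part 3.* If $\|x\|\ge R$, then $x\notin\Omega_m$, and (15) gives $\|\nabla F_m\|\ge\sqrt K$.

Otherwise $\nabla F_m=q_m-\nabla e_m$. If $\|q_m\|\ge20$, the claim follows from (14). If $\|q_m\|<20$, then $j=J_m(x)$ is finite by (13), and (12) gives
$$\langle\nabla F_m(x),a_j\rangle=y_j-\Gamma'(y_j)-3\le-1.$$

*Part 4.* If $\|x\|>2R$, both gradients equal $x$. Otherwise $\Psi_K=\Psi_m$ and $q_K=q_m$ near $x$. If $x\notin\Omega_m$, both tilts vanish near $x$. If $x\in\Omega_m$, then $J_m(x)$ is finite by (13), so $J_K=J_m$ near $x$. $\square$

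### B.2 The information needed to cross the chain

We use the spherical cap bound (Ball, 1997, Lemma 2.2). If $a$ is uniform on the unit sphere of a $d$-dimensional subspace, $\|v\|\le1$ and $s>0$, then
$$\mathbb P\{\langle a,v\rangle\ge s\}\le e^{-ds^2/2}.$$

**Lemma B.2 (Precision budget).** *Let $n\ge2K$ and $c_1=1/(32C_0^2)$. Draw $(a_1,\dots,a_K)$ uniformly among orthonormal frames. A deterministic method makes adaptive queries $x_1,\dots,x_T$ and receives*
$$\nabla F_K(x_t)+z_t/\sqrt{n\nu_t}.$$
*Here the $z_t$ are independent standard normal vectors, and the $\nu_t>0$ are deterministic. If $\sum_t\nu_t\le c_1K$, then*
$$\mathbb P\Big\{\min_{t\le T}\|\nabla F_K(x_t)\|<1\Big\}\le2KT\,e^{-c_1n/K}.$$

*Proof.* Given a sequence of queries, define a counter by $m_0=1$ and
$$m_t=m_{t-1}+\mathbf 1\{m_{t-1}\le K,\ x_t\in\mathcal B_{m_{t-1}}\}.$$
Since the balls are disjoint, $x_t\notin\mathcal B_{m_t}$ whenever $m_t\le K$.

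For $0\le m\le K$, let $\mathcal G_m$ be the run in which the answers are
$$\nabla F_{\min\{m_t,m\}}(x_t)+z_t/\sqrt{n\nu_t}.$$
All these runs use the same frame and noise. The queries in $\mathcal G_m$ depend only on $a_1,\dots,a_m$ and the noise. Given those variables, $a_{m+1}$ is uniform on the unit sphere of a subspace of dimension at least $n/2$.

We bound two exceptional events in $\mathcal G_K$.

*Guessing a later direction.* The first event is that, for some $t$ and some $j>m_t$,
$$\|x_t\|\le2R\quad\text{and}\quad\langle a_j,x_t\rangle\ge1.$$
On $\{m_t<j\}$, the query $x_t$ agrees with the corresponding query in $\mathcal G_{j-1}$. The cap bound and a union bound over $t$ and $j$ give probability at most $KTe^{-n/(16R^2)}$.

*Finishing a link cheaply.* For $1\le m\le K$, let
$$\mathcal A_m=\Big\{m_T>m,\ \sum_{t:\,m_t=m}\nu_t\le c_1\Big\}.$$
The second event is $\bigcup_m\mathcal A_m$. Write $\mathbb P$ and $\mathbb Q$ for the joint laws of the frame and the answers in $\mathcal G_K$ and $\mathcal G_{m-1}$, respectively.

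A point $x\in\mathcal B_m$ satisfies
$$\Big\langle a_m,\frac{x-x_{m-1}^\star}{\|x-x_{m-1}^\star\|}\Big\rangle\ge\frac{150}{250}>\frac12.$$
The cap bound therefore gives $\mathbb Q(\mathcal A_m)\le Te^{-n/16}$.

Stop just before the first answer $t$ for which $m_t>m$ or $\sum_{s\le t:\,m_s=m}\nu_s>c_1$. If there is no such answer, stop at the end. The frame and the answers before the stop determine $\mathcal A_m$.

For answers before the stop with $m_t=m$, put
$$d_t=\sqrt{n\nu_t}\,(\nabla F_m-\nabla F_{m-1})(x_t).$$
Put $d_t=0$ for all other answers. Given the frame, $d_t$ is predictable. By Lemma B.1(2),
$$\sum_t\|d_t\|^2\le nC_0^2c_1=n/32.$$
Under $\mathbb Q$, the likelihood ratio of the stopped laws is
$$Z=\exp\Big(\sum_t\langle d_t,z_t\rangle-\tfrac12\sum_t\|d_t\|^2\Big).$$
The exponential martingale associated with $2d_t$ has mean one, so $\mathbb E_{\mathbb Q}Z^2\le e^{n/32}$. Cauchy–Schwarz gives
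$$\mathbb P(\mathcal A_m)\le\big(\mathbb Q(\mathcal A_m)\,\mathbb E_{\mathbb Q}Z^2\big)^{1/2}\le\sqrt T\,e^{-n/64}.$$

*Conclusion.* If $m_T=K+1$, the budget $\sum_t\nu_t\le c_1K$ forces some $\mathcal A_m$ to occur. Outside the two exceptional events, we thus have $m_T\le K$.

Lemma B.1(4) then shows that every answer in $\mathcal G_K$ equals the true answer. By induction, the true run coincides with $\mathcal G_K$. By Lemma B.1(3), all its gradients have norm at least one. The total exceptional probability is at most
$$KTe^{-n/(16R^2)}+K\sqrt Te^{-n/64}\le2KTe^{-c_1n/K}.\qquad\square$$

### B.3 The precision available in a block

**Lemma B.3 (Inverse covariance).** *Let $u_1,\dots,u_B$ be independent standard normal vectors in $\mathbb R^k$. Fix $\xi$ with $V_{3k}(\xi)>0$, and put $\Sigma=(rB^2)^{-1}\sum_b\xi_b^2u_bu_b^\top$. Then*
$$\mathbb E(\Sigma^{-1})_{ii}\le\frac{3r}{V_{3k}(\xi)}.$$

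*Proof.* Sort the magnitudes in decreasing order, and form $\lfloor B/(3k)\rfloor$ consecutive groups of size $3k$. Let $W_j$ be the sum of $u_bu_b^\top$ over group $j$. Put $\lambda_j=\xi_{(3kj)}^2$ and $\lambda=\sum_j\lambda_j$. Then
$$rB^2\Sigma\succeq\sum_j\lambda_jW_j,\qquad3k\lambda\ge B^2V_{3k}(\xi).$$

A standard $k\times k$ Wishart matrix with $N>k+1$ degrees of freedom has expected inverse $\mathrm{Id}/(N-k-1)$ (Muirhead, 1982, Section 3.2). The matrix inverse is operator convex and order-reversing. Hence
$$\mathbb E\,\Sigma^{-1}\preceq\frac{rB^2}{\lambda^2}\sum_j\lambda_j\,\mathbb EW_j^{-1}=\frac{rB^2}{(2k-1)\lambda}\,\mathrm{Id}\preceq\frac{3r}{V_{3k}(\xi)}\,\mathrm{Id}.\qquad\square$$

### B.4 Proof of Theorem 2

Set
$$K=\Big\lfloor\frac{\kappa}{4C_0^2}\Big\rfloor,\qquad\gamma=\frac{2\varepsilon}{\sqrt r},\qquad\mu=\frac{C_0\gamma}L.$$
For large enough $C$, we have $K\ge\kappa/(8C_0^2)$ and $n\ge2K$.

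Let $F^{(1)},\dots,F^{(r)}$ be copies of $F_K$ with independent uniform frames. For a matrix $X$ with rows $x^{(i)}$, define
$$f(X)=\gamma\mu\sum_{i=1}^rF^{(i)}(x^{(i)}/\mu).$$
By Lemma B.1, $f$ is $L$-smooth. Its initial gap is at most
$$r\gamma\mu C_0K=4C_0^2K\varepsilon^2/L\le\Delta.$$
Row $i$ of its gradient is $\gamma\nabla F^{(i)}(x^{(i)}/\mu)$.

**Most rows have a small budget.** The hypothesis on $T$ implies $\underline\sigma_k>0$, so $V_{3k}(\xi_t)>0$ almost surely. Given all magnitudes and left vectors, the columns of $(E_t)_I$ are independent $N(0,\Sigma_{t,I}/n)$ vectors, where
$$\Sigma_{t,I}=\frac1{rB^2}\sum_b\xi_{t,b}^2\,(u_{t,b})_I(u_{t,b})_I^\top.$$

For $i\in I$, put $\nu_{t,i}=\gamma^2(\Sigma_{t,I}^{-1})_{ii}$. Call row $i$ *noisy* if $\sum_{t\le T}\nu_{t,i}\le c_1K$. For small enough $c$, Lemma B.3 gives
$$\mathbb E\sum_{t\le T}\nu_{t,i}\le\frac{12\,T\varepsilon^2}{\underline\sigma_k^2}\le12c\kappa\le\frac{c_1K}{40}.$$
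Each row therefore fails to be noisy with probability at most $1/40$. By Markov's inequality, at least half the rows are noisy with probability at least $19/20$.

**A noisy row does not reach stationarity.** Fix a string $\pi_0$, and consider the run in which $\pi$ is replaced by $\pi_0$. Since $f$ is a sum over rows, each block now evolves using only its own objectives and noise.

Fix $i\in I$. Condition on the seed, all magnitudes and all left vectors. Condition also on the objectives and the entire noise sequences of the other rows in $I$.

Row $i$ of $E_t$ is then Gaussian with a known mean and covariance
$$\frac{\mathrm{Id}}{n\,(\Sigma_{t,I}^{-1})_{ii}},$$
independently over $t$ and independently of $F^{(i)}$. Subtract this mean from row $i$ of $M_t$, and divide by $\gamma$. The result is exactly the oracle of Lemma B.2, with precisions $\nu_{t,i}$. Under the conditioning, every iterate of the block is a deterministic function of the earlier answers of this oracle.

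Consequently, the probability that row $i$ is noisy and has gradient norm below $\gamma$ at some $t\le T$ is at most $2KTe^{-c_1n/K}$.

**Shared bits.** The actual run coincides with the fixed-string run for its realized string. A union bound over rows and strings gives exceptional probability at most
$$2^{\mathsf b+1}rKT\,e^{-c_1n/K}\le\frac1{20},$$
by the assumption on $n$.

Thus, with probability at least $9/10$, at least $r/2$ rows have gradient norm at least $\gamma$ at every step. On this event,
$$\min_{t\le T}\|\nabla f(X_t)\|_{\mathrm F}\ge\gamma\sqrt{r/2}=\sqrt2\,\varepsilon>\varepsilon.$$
Averaging over the frames gives a fixed hard objective for each method. $\square$

## C PARETO MAGNITUDES

*Proof of Corollary 1.* Put $s=2/\alpha$ and
$$\mathcal V(j)=B^{-2}\sum_{m=1}^B\Big(\frac B{\max\{m,j\}}\Big)^s.$$
Comparison with an integral gives $\mathcal V(k)\asymp_\alpha\sigma_k^2$ for $B\ge6k$. Termwise comparison gives
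$$\mathcal V(j')\le(j/j')^s\,\mathcal V(j)\qquad(j'\le j).\tag{16}$$
Represent the ordered magnitudes of a batch as $\xi_{(m)}=U_{(m)}^{-1/\alpha}$, where $U_{(1)}\le\dots\le U_{(B)}$ are uniform order statistics on $[0,1]$.

**Upper noise level.** The identity of Daniels (1945) states that
$$\mathbb P\{U_{(m)}\ge pm/B\text{ for all }m\}=1-p\qquad(0<p<1).$$
Apply it to batch $i+1$ with $p_i=1/[2(i+1)(i+2)]$, for $i\ge0$. Since $\sum_ip_i=1/2$, with probability at least $1/2$,
$$\xi_{i+1,(m)}^2\le p_i^{-s}(B/m)^s\qquad\text{for all }i,m.$$

Let $j=\lceil k/4\rceil$ and $j_i=\lceil2p_ij\rceil$. Delete the $j_i-1$ largest entries from batch $i+1$. Fewer than $j$ entries are deleted in total. Also $j_i\le k$ and $k/j_i\le2/p_i$.

By (16), on this event the trimmed variance in the first part of (3) is at most
$$\sum_{i\ge0}w_i^2p_i^{-s}\,\mathcal V(j_i)\le2^s\,\mathcal V(k)\sum_{i\ge0}w_i^2p_i^{-2s}\le C_{\alpha,\beta}\,\sigma_k^2.$$
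The series converges because the weights decay geometrically. We may therefore take $\overline\sigma_{k,\beta}^2=C_{\alpha,\beta}\sigma_k^2$.

For $\beta=0$, take $\ell=1$ in Theorem 1. The assumptions give $r\le\sigma_k^2/\varepsilon^2$ and $\log^2(2/\delta)\le C\kappa$. Hence (5) is at most $C_\alpha T_k$.

For $\beta>0$, let $q=\min\{1,\alpha/2\}$. Conditional Jensen gives
$$\mathbb E\|E_1\|_{\mathrm F}^q\le\mathbb EV_1(\xi_1)^{q/2}\le\sum_b\mathbb E\xi_{1,b}^q\le2B.$$
Write $\mathcal N=rB(2+L\Delta+1/\varepsilon)/\delta$. By Markov's inequality, the left side of (4) is at most $\beta^{q\ell}\mathcal N^{C_{\alpha,\beta}}$. Also $T\le\ell^3\mathcal N^{C_{\alpha,\beta}}$. Thus (4) holds when $\ell$ is a sufficiently large multiple of $\log\mathcal N$. This proves part 1.

**Lower noise level.** Put $b_m=B^{-2}(B/m)^s$ and $S=\sum_{m=3k}^Bb_m$. Since $B\ge6k$, the terms with $3k\le m\le6k$ show that $3k\,b_{3k}\le2^sS$. By (16),
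$$\mathcal V(k)\le3^s\,\mathcal V(3k)\le3^s(1+2^s)S.$$

For every positive integer $d$,
$$\mathbb EU_{(m)}^d=\prod_{i=0}^{d-1}\frac{m+i}{B+1+i}\le d!\,(m/B)^d.$$
Hence $\mathbb E(BU_{(m)}/m)^s\le C_\alpha$. Convexity of $x\mapsto1/x$ now gives
$$\mathbb E\frac1{V_{3k}(\xi_1)}\le\frac1{S^2}\sum_{m=3k}^Bb_m\,\mathbb E\Big(\frac{BU_{(m)}}m\Big)^s\le\frac{C_\alpha}S.$$
Therefore $\underline\sigma_k^2\ge c_\alpha\sigma_k^2$, and Theorem 2 proves part 2. $\square$
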